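# One Rounding Argument for Prize-Collecting Network Design with General Connectivity Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a single short proof of both approximation results of Nagarajan, Sharma, and Williamson [12]. Let $\alpha=1/(1-e^{-1/2})\approx 2.54$. Their first result is an $\alpha$-approximation for prize-collecting survivable network design with linear penalties. Their second is an $(\alpha\log K)$-approximation for a problem in which every cut requires $K$ edges. There the penalty is a sum of $K$ cross-submodular functions of the form studied by Sharma, Swamy, and Williamson [14]. Our rounding argument sums one inequality over the edges of a cut and then integrates over a threshold. It uses Jain's algorithm as a black box and applies to both problems. For the second problem, with oracle access to the $K$ functions and running time polynomial in $K$, it removes the factor $\log K$ and permits bounds on the number of copies of each edge.

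## 1 Introduction

A prize-collecting network design problem lets us leave connectivity requirements unmet in exchange for a penalty. Since the work of Bienstock, Goemans, Simchi-Levi, and Williamson [3], a standard approach has been to solve a linear relaxation, give up the requirements whose penalty variables exceed a threshold, and meet the rest. Goemans observed that a random threshold improves the guarantee (see [16, Section 5.7]). Hajiaghayi and Jain [6] obtained in this way the factor
$$\alpha=\frac{1}{1-e^{-1/2}}=2.5414\ldots,$$
customarily written 2.54, for the prize-collecting generalized Steiner tree problem. Sharma, Swamy, and Williamson [14] extended it to the prize-collecting forest problem (PCF), whose penalty is a submodular function of the family of violated cuts. Ahmadi et al. [1, 2] have since reached the factor 2 for both problems. All of these problems have 0-1 requirements.

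Nagarajan, Sharma, and Williamson [12] treated general requirements in two models, with two separate arguments. For the prize-collecting survivable network design problem (PCSNDP) with linear penalties, they obtain the factor $\alpha$ from Jain's algorithm [9] and a rounding claim adapted from Levi, Lodi, and Sviridenko [10]. For an extension of PCF to requirement $K$, called PCF-$\mathbb Z$, they call the algorithm of [14] $K$ times, uncross the resulting violated families, and compare three kinds of linear programs. This gives the factor $\alpha H_K$, where $H_K=1+\frac12+\dots+\frac1K$, which they state as $\alpha\log K$.

Hajiaghayi and Nasri [8] later gave an iterated rounding algorithm for PCSNDP with the weaker factor 3. The closest later work is that of Hajiaghayi, Khandekar, Kortsarz, and Nutov [7], who obtain the factor $\alpha$ for monotone submodular penalties on the set of unsatisfied pairs. This covers linear penalties once a pair with requirement $r$ is replaced by $r$ pairs. It uses a new, larger relaxation with separate edge variables for each pair. For PCF-$\mathbb Z$ we know of no earlier constant factor, and Ahmadi et al. [2] ask whether $2\log K$ can be achieved.

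In this paper, we derive both results of [12] from one rounding argument, valid for every nonnegative penalty that does not increase with the pairwise connectivities.

For PCSNDP with linear penalties (Theorem 1), we keep the relaxation and essentially the algorithm of [12]. The rounding claim, with its reduction to fractional parts and its case analysis, is replaced by the sum of inequality (2) over a cut. Neither a larger relaxation nor a splitting of pairs is needed.

For PCF-$\mathbb Z$, under the hypotheses of [12] and with oracle access to the penalties (Theorem 2), the only further work is to solve the relaxation. The $K$ separate forests, the uncrossing, the auxiliary linear programs, and the algorithm of [14] all disappear. The guarantee improves to $\alpha$, which is below $2H_K$ for $K\ge2$. Bounds on edge multiplicities are also respected, which answers a question in [12].

Several ingredients are borrowed. The random threshold is due to Goemans, and the truncated vector in Lemma 1 comes from [10, 12]. Inequality (2) is a form of mixed-integer rounding [13]. The closure property of the penalties, and the idea of solving a convex program in the edge variables, come from the treatment of $K=1$ in [14]. Lemma 4 adapts the greedy bound of Edmonds [4] and Lovász [11].

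Section 2 gives the rounding argument and applies it to PCSNDP. Section 3 defines PCF-$\mathbb Z$ and gives the algorithm, which Section 4 analyzes. Section 4 also contains a direct proof of the LP inequality stated as Theorem 1 in [12]. Section 5 lists open problems.

## 2 Survivable network design with linear penalties

### 2.1 The problem and the tools

Throughout, $G=(V,E)$ is an undirected graph with costs $c_e\ge0$ and bounds $a_e\in\mathbb Z_{\ge0}\cup\{\infty\}$, and all data are rational. A *network* is an integer vector $h$ with $0\le h\le a$. A *cut* is a nonempty proper subset $S$ of $V$, and $\delta(S)$ is the set of edges with exactly one end in $S$. For $x\in\mathbb R_{\ge0}^E$ and distinct vertices $s,t$, write
$$c(x)=\sum_e c_ex_e,\qquad d_x(S)=\sum_{e\in\delta(S)}x_e,\qquad \lambda_x(s,t)=\min_{S:\,s\in S,\ t\notin S}d_x(S).$$
For a network $h$, the value $\lambda_h(s,t)$ is the maximum number of edge-disjoint $s$-$t$ paths. Operations and inequalities on the table $\lambda_x$ are taken entrywise.

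An instance of PCSNDP has pairs $s_i,t_i$ with integer requirements $r_i\ge0$ and penalties $\pi_i\ge0$. We seek a network $h$ minimizing $c(h)+\sum_i\pi_i\,(r_i-\lambda_h(s_i,t_i))^+$. The relaxation used in [12] is
$$\min\ c(x)+\sum_i\pi_iz_i\quad\text{subject to}\quad d_x(S)+z_i\ge r_i\ \ (S\text{ separates }s_i,t_i),\quad 0\le x\le a,\quad z\ge0.\tag{LP}$$

We use two outside results, both of which are also used in [12].

**Jain's theorem** ([9]; see also [15, Chapter 23]). *Let $\rho$ be a table of nonnegative integer requirements, and suppose that $Y=\{y\in\mathbb R^E:0\le y\le a,\ \lambda_y\ge\rho\}$ is nonempty. In polynomial time one can find a network $h$ with $\lambda_h\ge\rho$ and $c(h)\le2\min_{y\in Y}c(y)$.*

**The ellipsoid method** ([5, Theorem 6.4.9]). *A rational linear program can be solved exactly in polynomial time, given a polynomial-time separation routine and a polynomial bound on the encoding length of each constraint.*

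In particular, (LP) can be solved, with minimum cut computations providing the separation.

### 2.2 The rounding algorithm

Let $p$ be any nonnegative, nonincreasing function of integer connectivity tables, and suppose that a network $h$ pays the penalty $p(\lambda_h)$. We charge a fractional vector $x$ the average
$$P(x)=\int_0^1p\big(\lfloor\lambda_x+u\rfloor\big)\,du.\tag{1}$$

> **Round$(x)$.** For each distinct table $\rho_u=\lfloor\lambda_x+u\rfloor$ with $u\in[0,1)$, run Jain's algorithm with requirements $\rho_u$. Among the networks found, return one minimizing $c(h)+p(\lambda_h)$.

There are at most $|V|^2$ distinct tables, since it suffices to try $u=0$ and the numbers $u=\lceil\lambda_x(s,t)\rceil-\lambda_x(s,t)$.

### 2.3 The cost of the edges

**Lemma 1.** *Let $0\le x\le a$ and $u\in[0,1)$, and put $y_e=\min\{a_e,\ x_e/(1-u)\}$. Then $\lambda_y\ge\lfloor\lambda_x+u\rfloor$.*

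*Proof.* Every edge satisfies
$$x_e\le(1-u)\,y_e+u\lfloor y_e\rfloor,\tag{2}$$
because either the first term on the right equals $x_e$, or the whole right side equals $a_e$. Fix a cut $S$, let $k=\lfloor d_y(S)\rfloor$, and sum (2) over $\delta(S)$:
$$d_x(S)\le(1-u)\,d_y(S)+uk<(1-u)(k+1)+uk=k+1-u.$$
Thus $\lfloor d_x(S)+u\rfloor\le k\le d_y(S)$. Now minimize over the cuts separating a given pair. ∎

### 2.4 The total cost

**Lemma 2.** *For $0\le x\le a$, the network returned by Round$(x)$ has total cost at most $\alpha\,(c(x)+P(x))$.*

*Proof.* Let $C$ be its total cost. By Lemma 1, Jain's theorem, and the monotonicity of $p$,
$$C\le\frac{2\,c(x)}{1-u}+p(\rho_u)\qquad\text{for every }u\in[0,1).$$
Integrate over $[0,\beta]$, where $\beta=1-e^{-1/2}=1/\alpha$. Since $\int_0^\beta\frac{2\,du}{1-u}=1$ and $p\ge0$, we get $\beta C\le c(x)+P(x)$. ∎

**Theorem 1.** *For PCSNDP with linear penalties, a deterministic polynomial-time algorithm finds a network of total cost at most $\alpha$ times the optimum of (LP).*

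*Proof.* Let $(x,z)$ solve (LP), and run Round$(x)$ with $p(\lambda)=\sum_i\pi_i(r_i-\lambda(s_i,t_i))^+$. The function $t\mapsto(r_i-t)^+$ is linear between consecutive integers, and $\int_0^1\lfloor t+u\rfloor\,du=t$. Hence
$$P(x)=\sum_i\pi_i\,(r_i-\lambda_x(s_i,t_i))^+\le\sum_i\pi_iz_i,$$
and Lemma 2 applies. ∎

## 3 Penalties on families of cuts (PCF-$\mathbb Z$)

### 3.1 Definition and relaxation

We use the normal form in which [12] states and analyzes its algorithm: every cut has the same requirement $K$. A network $h$ violates a cut $S$ exactly $(K-d_h(S))^+$ times. The penalty decomposes into functions $\pi_1,\dots,\pi_K:2^{2^V}\to\mathbb R_{\ge0}$, where $\pi_j$ is charged on the family of cuts violated at least $K-j+1$ times. Thus we seek a network minimizing
$$c(h)+\sum_{j=1}^K\pi_j\big(\{S:d_h(S)<j\}\big).$$
The problem in [12] is the case $a\equiv\infty$.

For a nonnegative real function $d$ on cuts, define
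$$\Phi(d)=\int_0^K\pi_{\lceil\tau\rceil}\big(\{S:d(S)<\tau\}\big)\,d\tau.$$
When $d$ is integer-valued, $\Phi(d)=\sum_j\pi_j(\{S:d(S)<j\})$. The following is therefore a relaxation of PCF-$\mathbb Z$:
$$\min\ c(x)+\Phi(d_x)\quad\text{subject to}\quad0\le x\le a.\tag{R}$$

### 3.2 Assumptions on the penalty functions

The assumptions are those of [12]. The first two are inherited from [14].

1. Each $\pi_j$ is monotone and submodular, and vanishes on the empty family.
2. For all $S,T\subseteq V$, we have $\pi_j(\{S,T,S\cup T\})=\pi_j(\{S,T\})$ and $\pi_j(\{S,V\setminus S\})=\pi_j(\{S\})$.
3. We have $\pi_1\ge\dots\ge\pi_K$, and the functions are *cross-submodular*: for $i<j$ and all families $\mathcal A,\mathcal B$,
$$\pi_i(\mathcal A)+\pi_j(\mathcal B)\ge\pi_i(\mathcal A\cap\mathcal B)+\pi_j(\mathcal A\cup\mathcal B).$$

An oracle returns $\pi_j(\mathcal A)$ for an explicitly listed family $\mathcal A$. Polynomial time means polynomial in the size of $(G,c,a)$, in $K$, and in a given bound on the encoding length of the oracle's values. The algorithm of [12] also takes time at least $K$.

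By property 2, the union of two members of a family, or the complement of one member, has marginal value zero over those members. By property 1, it then has marginal value zero over the whole family. Consequently:

$(\ast)$ *Adding to a family any sets built from its members by unions, complements, and intersections does not change its value under $\pi_j$.*

### 3.3 Algorithm

Solve (R), and apply Round to the solution with
$$p(\lambda)=\sum_{j=1}^K\pi_j\big(\{S:\lambda(s,t)<j\text{ for all }s\in S,\ t\notin S\}\big).$$
This function is nonnegative and nonincreasing, as Round requires.

## 4 Analysis of the algorithm for PCF-$\mathbb Z$

### 4.1 The approximation guarantee

Given $x\ge0$, choose for each ordered pair $(s,t)$ a cut $T_{st}$ attaining $\lambda_x(s,t)$, with $s\in T_{st}$ and $t\notin T_{st}$. List the distinct chosen cuts as $T_1,\dots,T_m$ in nondecreasing order of $d_x$. Note that $m<|V|^2$. (If $\emptyset$ and $V$ are also to count as violated sets, regard them as cuts and put $\emptyset$ at the head of this list. Nothing else changes.)

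**Lemma 3.** *For every $\tau>0$ and every $j$, the function $\pi_j$ takes the same value on the three families*
$$\{T_q:d_x(T_q)<\tau\}\ \subseteq\ \{S:d_x(S)<\tau\}\ \subseteq\ \{S:\lambda_x(s,t)<\tau\text{ for all }s\in S,\ t\notin S\}.$$

*Proof.* The inclusions are immediate. A cut $S$ in the third family equals $\bigcup_{s\in S}\bigcap_{t\notin S}T_{st}$, and each $T_{st}$ in this expression belongs to the first family. Apply $(\ast)$. ∎

Lemma 3 shows that $p(\lambda_h)$ is the true penalty of a network $h$, and that it can be evaluated with $K$ oracle calls. Also, $\lfloor\lambda+u\rfloor<j$ holds exactly when $\lambda<j-u$. So (1) and Lemma 3 give
$$P(x)=\sum_{j=1}^K\int_0^1\pi_j\big(\{S:d_x(S)<j-u\}\big)\,du=\Phi(d_x).\tag{3}$$

It remains to solve (R). For this we use the following lemma, proved in Section 4.2.

**Lemma 4.** *For each $x\ge0$ there is an affine function $\ell_x(d)=b-\sum_q\gamma_q\,d(T_q)$, with all $\gamma_q\ge0$, such that $\ell_x(d)\le\Phi(d)$ for all $d\ge0$, with equality at $d=d_x$. Its encoding length has a polynomial bound independent of $x$, and for rational $x$ it can be computed in polynomial time.*

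**Theorem 2.** *For PCF-$\mathbb Z$ with uniform requirement $K$, penalties satisfying properties 1–3, and arbitrary edge bounds $a$, a deterministic algorithm finds a network of total cost at most $\alpha$ times the optimum of (R). It runs in polynomial time in the oracle model of Section 3.2.*

*Proof.* By Lemma 4 there are finitely many distinct functions $\ell_x$, and their maximum at any $d_y$ is $\Phi(d_y)$. Thus (R) is the linear program
$$\min\ c(y)+\zeta\quad\text{subject to}\quad0\le y\le a,\qquad\zeta\ge\ell_x(d_y)\ \text{ for all }x.$$
To separate a point $(y,\zeta)$, we need only test the bounds on $y$ and the constraint given by $\ell_y$. The ellipsoid method therefore solves (R). Lemma 2 and (3) give the guarantee. ∎

### 4.2 Proof of Lemma 4

Let $\mathcal T_q=\{T_1,\dots,T_q\}$, with $\mathcal T_0$ empty, and define
$$w_q(\tau)=\pi_{\lceil\tau\rceil}(\mathcal T_q)-\pi_{\lceil\tau\rceil}(\mathcal T_{q-1})\quad(0<\tau\le K),\qquad w_q(\tau)=0\quad(\tau>K).$$
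The step function $w_q$ is nonnegative by monotonicity. It is nonincreasing by cross-submodularity, applied with $\mathcal A=\mathcal T_q$ and $\mathcal B=\mathcal T_{q-1}$. Hence $W_q(\sigma)=\int_\sigma^\infty w_q(\tau)\,d\tau$ is convex and nonincreasing on $[0,\infty)$. It is linear between consecutive integers and zero on $[K,\infty)$.

For any family $\mathcal A$ and any $\tau\in(0,K]$, add the members of $\mathcal A\cap\mathcal T_m$ one at a time in the order of the list. Monotonicity and submodularity give
$$\pi_{\lceil\tau\rceil}(\mathcal A)\ \ge\ \pi_{\lceil\tau\rceil}(\mathcal A\cap\mathcal T_m)\ \ge\sum_{q:\,T_q\in\mathcal A}w_q(\tau).$$
For $\mathcal A=\{S:d_x(S)<\tau\}$ both inequalities are tight. The first is tight by Lemma 3, and the second because $\mathcal A\cap\mathcal T_m$ is an initial segment of the list. Taking $\mathcal A=\{S:d(S)<\tau\}$ and integrating over $\tau$, we obtain
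$$\Phi(d)\ge\sum_qW_q\big(d(T_q)\big),\qquad\text{with equality at }d=d_x.$$

Finally, replace each $W_q$ by its linear piece at $d_x(T_q)$. Explicitly, put $k_q=\min\{K,\lfloor d_x(T_q)\rfloor\}$ and
$$\ell_x(d)=\sum_q\Big(W_q(k_q)-w_q(k_q+1)\,\big(d(T_q)-k_q\big)\Big).$$
By convexity of the $W_q$, we have $\ell_x\le\Phi$, with equality at $d_x$. The coefficients are combinations of the at most $K(m+1)$ oracle values $\pi_j(\mathcal T_q)$, with polynomially bounded integer multipliers. This gives the claims about encoding length and running time. ∎

### 4.3 Comparison with the linear programs of [12]

The guarantee in [12] is relative to a program called LP3, so we check that ours is too. Let $a\equiv\infty$.

A solution of LP3 consists of a vector $x\ge0$ and nonnegative weights, of total at most 1, on multisets of cuts with multiplicities $n(S)\le K$. The weighted sum of the multiplicities of each cut $S$ must be at least $K-d_x(S)$. Put any missing weight on the empty multiset, and write $d(S)=K-n(S)$. Then $d$ is a random function from cuts to $\{0,\dots,K\}$, and LP3 reads
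$$\min\ c(x)+\mathbb E\,\Phi(d)\quad\text{subject to}\quad\mathbb E\,d(S)\le d_x(S)\ \text{ for all }S.$$
For any feasible solution, Lemma 4 gives
$$\mathbb E\,\Phi(d)\ge\ell_x(\mathbb E\,d)\ge\ell_x(d_x)=\Phi(d_x).$$
So the network of Theorem 2 costs at most $\alpha\,\mathsf{OPT}_{\rm LP3}\le\alpha H_K\,\mathsf{OPT}_{\rm LP3}$.

We have not needed the inequality stated as Theorem 1 in [12]. For completeness we prove it, by the averaging idea of that paper but without its intermediate program. The program LP1$(r)$ minimizes $c(y)+\sum_{\mathcal A}\pi_r(\mathcal A)z(\mathcal A)$ over $y,z\ge0$, subject to $d_y(S)+\sum_{\mathcal A\ni S}z(\mathcal A)\ge1$ for all cuts $S$.

**Proposition 1.** *Under properties 1–3, $\mathsf{OPT}_{{\rm LP1}(r)}\le\mathsf{OPT}_{\rm LP3}/r$ for $r=1,\dots,K$.*

*Proof.* Let $(x,d)$ solve LP3. Draw $J$ uniformly from $\{1,\dots,r\}$, independently of $d$, and let $z$ be the distribution of $\mathcal A=\{S:d(S)<J\}$. Then $(x/r,z)$ is feasible for LP1$(r)$, because
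$$\Pr[S\notin\mathcal A]=\Pr[J\le d(S)]\le\mathbb E\,d(S)/r\le d_x(S)/r.$$
Its edge cost is $c(x)/r$, and its penalty is $\mathbb E\,\pi_r(\mathcal A)\le\mathbb E\,\pi_J(\mathcal A)\le\mathbb E\,\Phi(d)/r$. ∎

## 5 Conclusions

Both results of [12] follow from Lemma 2, and the two problems differ only in how $c(x)+P(x)$ is minimized. We leave two questions open.

- Can the factor 2, known for 0-1 requirements [1, 2], be achieved for general requirements?
- The proof of Theorem 2 uses cross-submodularity only to make the functions $W_q$ convex. Does PCF-$\mathbb Z$ admit a constant factor without this assumption?

## References

[1] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. 2-approximation for prize-collecting Steiner forest. In *SODA*, 2024. arXiv:2309.05172.

[2] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. Prize-collecting forest with submodular penalties: Improved approximation. arXiv:2504.15445, 2025.

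[3] D. Bienstock, M. X. Goemans, D. Simchi-Levi, and D. P. Williamson. A note on the prize collecting traveling salesman problem. *Math. Programming*, 59:413–420, 1993.

[4] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, 1970.

[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[6] M. Hajiaghayi and K. Jain. The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema. In *SODA*, pages 631–640, 2006.

[7] M. Hajiaghayi, R. Khandekar, G. Kortsarz, and Z. Nutov. Prize-collecting Steiner network problems. *ACM Trans. Algorithms*, 9(1), 2012. Preliminary version in *IPCO*, 2010.

[8] M. Hajiaghayi and A. Nasri. Prize-collecting Steiner networks via iterative rounding. In *LATIN*, 2010.

[9] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

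[10] R. Levi, A. Lodi, and M. Sviridenko. Approximation algorithms for the multi-item capacitated lot-sizing problem via flow-cover inequalities. In *IPCO*, pages 454–468, 2007.

[11] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[12] C. Nagarajan, Y. Sharma, and D. P. Williamson. Approximation algorithms for prize-collecting network design problems with general connectivity requirements. In *WAOA*, 2008.

[13] G. L. Nemhauser and L. A. Wolsey. A recursive procedure to generate all cuts for 0-1 mixed integer programs. *Math. Programming*, 46:379–390, 1990.

[14] Y. Sharma, C. Swamy, and D. P. Williamson. Approximation algorithms for prize collecting forest problems with submodular penalty functions. In *SODA*, pages 1275–1284, 2007.

[15] V. V. Vazirani. *Approximation Algorithms*. Springer, 2001.

[16] D. P. Williamson and D. B. Shmoys. *The Design of Approximation Algorithms*. Cambridge University Press, 2011.
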